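# A critical Matérn smoothness for the multi-resolution lattice model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Matérn-type behavior of the multi-resolution lattice model (LatticeKrig) has been justified through a continuous convolution surrogate. Here it is established for the discrete model. We consider infinitely many levels on $\mathbb R^d$, Wendland functions of order $K\ge1$, geometric weights indexed by $\nu>0$, and coefficient covariances bounded above and below. For the unnormalized basis there is a critical value $\nu^*\le 2K+1$ such that the covariance is bounded above and below by multiples of a Matérn covariance of smoothness $\nu$ if and only if $\nu<\nu^*$. As the overlap of the basis functions grows, $\nu^*$ tends to $2K+1$. In even dimensions with an integer refinement ratio it equals $2K+1$ for all large overlaps. For the standard planar basis ($K=2$, mesh halving, overlap 2.5) we prove $\nu^*>3/2$. With level-by-level normalization the comparison holds for each $\nu<2K+1$ once the overlap is large enough. For both bases, when the comparison holds and the supports cover the space, Kriging noisy data with enough levels is within a constant factor of optimal Matérn Kriging, for every design.

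**Keywords:** Kriging, Multi-resolution, Matérn covariance, Wendland function, Sobolev frame

## 1 Introduction

Basis function models make likelihood calculations and spatial prediction feasible for large data sets. The multi-resolution (MR) model of Nychka, Bandyopadhyay, Hammerling, Lindgren and Sain (2015), cited below as NBHLS, represents a field as a sum of independent levels. Each level consists of compactly supported Wendland functions on a lattice, with coefficients following a spatial autoregression (SAR). The weights given to the levels are meant to control the smoothness of the sum.

Theorem 4.1 of NBHLS supports this idea for a surrogate, in which each lattice sum is replaced by a convolution with a continuous Matérn field. In the plane, with scales $e^{-\beta_2l}$ and variances $e^{-2\beta_1l}$, the surrogate has the spectral decay of a Matérn field of smoothness $\nu=\beta_1/\beta_2$ whenever $\nu<2K+4$. The authors note that this is not the model used for data analysis, and they study the discrete model numerically.

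The two models differ in a way that does not fade at fine scales. The ratio of support radius to lattice spacing, called the overlap, is fixed, so the relative aliasing error is the same at every level. Wendland functions satisfy no refinement equation, and their lattice translates do not reproduce constants. The lattice field is also nonstationary and has no spectral density.

In this work we prove a two-sided Matérn bound for the lattice model itself, in any dimension. For the unnormalized basis the admissible values of $\nu$ form an interval $(0,\nu^*)$. In the plane, with mesh halving and a large overlap, this interval is exactly $(0,2K+1)$. The surrogate therefore overstates the available smoothness by three units. For the basis and overlap used by NBHLS, without normalization, the interval contains $1/2$, $1$ and $3/2$. We also treat normalization and prediction with finitely many levels.

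The problem amounts to deciding when the basis functions form a frame for a Sobolev space, and several lines of work are close. Opfer (2006) obtained Sobolev spaces from multiscale kernels generated by refinable functions. Bui and Laugesen (2008) proved Sobolev spanning results under Strang–Fix conditions. Neither hypothesis is available here. Kyriazis and Petrushev (2002, 2006) built bases and frames from suitably chosen shifts and dilates of one smooth function by a small perturbation argument. Our limit for large overlap uses the same principle, and our estimate at overlap 2.5 is a variant of the aliasing criterion of Daubechies (1990). More recently, Frieden et al. (2026) proved a finite-dimensional frame property for multiscale Wendland systems, with error bounds that depend on a stability factor. Xiang et al. (2026) obtained optimal integrated prediction rates for a single Wendland covariance with shrinking support on quasi-uniform designs. To our knowledge the critical value, its attainment at a finite overlap, the bound at overlap 2.5 and the results on normalization are new.

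Section 2 defines the model, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2 The spatial model

### 2.1 Radial basis functions

Write $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The Sobolev space $H^s=H^s(\mathbb R^d)$ has norm $\|f\|_s=\|\langle\cdot\rangle^s\hat f\|_{L^2}$.

Let $W$ be the Wendland function of order $K\ge1$ on $\mathbb R^d$, with $W(0)=1$. We use two facts from Wendland (2005, Chapter 9 and Theorem 10.35).

* **(W1)** $W$ is $C^{2K}$, positive for $|x|<1$ and zero elsewhere. On the unit ball it is a polynomial in $r=|x|$ with no odd power below $r^{2K+1}$, and with a zero of order $\lfloor d/2\rfloor+2K+1$ at $r=1$.
* **(W2)** $\hat W(\xi)$ lies between two positive multiples of $\langle\xi\rangle^{-(d+2K+1)}$.

Thus $W\in H^t$ if and only if $t<\tau:=2K+1+d/2$.

Given a refinement ratio $b>1$ and an overlap $\theta>0$, put
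$$\phi(x)=W(x/\theta),\qquad \phi_{lk}(x)=\phi(b^lx-k),\qquad l\ge0,\ k\in\mathbb Z^d .$$
NBHLS use $d=K=b=2$ and $\theta=2.5$, for which $W=(1-r)_+^6(35r^2+18r+3)/3$.

### 2.2 The MR process

Let $c^0,c^1,\dots$ be independent, centered Gaussian arrays on $\mathbb Z^d$ with covariances $P_l$. The unnormalized process is
$$g=\sum_{l\ge0}\sqrt{\alpha_l}\,g_l,\qquad g_l=\sum_kc^l_k\phi_{lk},\qquad \alpha_l=b^{-2\nu l}.\tag{1}$$
In the notation of NBHLS, $b=e^{\beta_2}$ and $\nu=\beta_1/\beta_2$. We assume only that
$$p_-I\le P_l\le p_+I\quad\text{for all }l,\qquad 0<p_-\le p_+<\infty.\tag{2}$$

The SAR matrix $B_l$ has diagonal $2d+\kappa_l^2$ and entries $-1$ at nearest neighbors. Its spectrum lies in $[\kappa_l^2,\kappa_l^2+4d]$, both on the full lattice and on a finite grid with zero boundary conditions. So $P_l=B_l^{-2}$ satisfies (2) when the $\kappa_l$ stay in a compact subset of $(0,\infty)$. Condition (2) also allows spatially varying or anisotropic weights.

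Suppose a model on a rectangle has a buffer containing every basis function that is nonzero there. Giving the absent nodes independent coefficients of variance $p_-$ exhibits it as a restriction of (1). The positive results below therefore apply to such models.

### 2.3 Normalization

Suppose $\theta>\sqrt d/2$, so that the open supports cover $\mathbb R^d$ at each level. Put $\omega_l^2(x)=\operatorname{Var}g_l(x)$ and $\omega^2(x)=\operatorname{Var}g(x)$. There are two ways to obtain a constant marginal variance. The *level-normalized* process is $\sum_l\sqrt{\alpha_l}\,g_l/\omega_l$, and the *totally normalized* process is $g/\omega$.

## 3 Properties of the covariance model

### 3.1 Comparison to the Matérn family

Let $Z$ be a Matérn field of smoothness $\nu$, with any fixed range and variance. Call a centered field $G$ on $\mathbb R^d$ **$\nu$-comparable** if there are constants $0<A_1\le A_2<\infty$ such that
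$$A_1\operatorname{Var}\sum_ia_iZ(x_i)\le\operatorname{Var}\sum_ia_iG(x_i)\le A_2\operatorname{Var}\sum_ia_iZ(x_i)\tag{3}$$
for all finite sets of locations $x_i$ and real numbers $a_i$.

If $G$ is stationary with spectral density $S$, Bochner's theorem shows that (3) is equivalent to $S(\xi)\langle\xi\rangle^{2\nu+d}$ being essentially bounded above and away from zero. So (3) is the property that NBHLS prove for the surrogate, stated in a form that does not require stationarity.

**Theorem 3.1** Assume (i) $W$ has order $K\ge1$, (ii) the coefficient covariances satisfy (2), and (iii) $\alpha_l=b^{-2\nu l}$ with $\nu>0$. There is a number $\nu^*\in[0,2K+1]$, depending only on $d,K,b,\theta$, such that the unnormalized process (1) is $\nu$-comparable if and only if $\nu<\nu^*$. Moreover:

* **(a)** The upper bound in (3) holds if and only if $\nu<2K+1$.
* **(b)** $\nu^*\to2K+1$ as $\theta\to\infty$.
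* **(c)** If $d$ is even and $b$ is an integer, there is $\theta_0(d,K,b)$ such that $\nu^*=2K+1$ for all $\theta\ge\theta_0$.
* **(d)** If $d=K=b=2$, then $\nu^*>3/2$ for all $\theta\ge2.5$, and $\nu^*>5/2$ for all $\theta\ge5$.
* **(e)** If $\theta\le1$, then $\nu^*\le1$.

Part (c) does not follow from the perturbation argument behind (b), whose constants diverge as $\nu\uparrow2K+1$. It uses a cancellation between concentric basis functions on consecutive levels. Part (e) shows that the dependence on the overlap is real.

### 3.2 The effect of normalization

**Theorem 3.2** Assume (i)–(iii).

* **(a)** For each $\nu<2K+1$ there is $\theta_1\ge\sqrt d$, depending only on $d,K,b,\nu$ and $p_+/p_-$, such that the level-normalized process is $\nu$-comparable for all $\theta\ge\theta_1$.
* **(b)** Let $\theta>\sqrt d/2$ and $\nu<\nu^*$. The totally normalized process is $\nu$-comparable if $\nu>d/2$. If $b$ is an integer and each $c^l$ is stationary, it is not $\nu$-comparable for $\nu\le d/2$.

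For the standard planar model with a stationary SAR and infinitely many levels, dividing by the total standard deviation thus destroys (3) in the exponential and Whittle cases.

### 3.3 Prediction with finitely many levels

Suppose we observe $y_i=Z(x_i)+\epsilon_i$ for $1\le i\le n$, with independent, centered errors of variance $\sigma^2>0$ that are independent of $Z$. For a centered field $G$, a location $x$ and weights $a\in\mathbb R^n$, let
$$R_G(a)=\operatorname{Var}\Big(G(x)-\sum_ia_iG(x_i)\Big)+\sigma^2|a|^2 .$$
Simple Kriging under the model $G$ minimizes $R_G$. The true mean squared error of the weights $a$ is $R_Z(a)$.

**Corollary 3.1** Assume (i)–(iii). Take either the unnormalized process with $\theta>\sqrt d/2$ and $\nu<\nu^*$, or the level-normalized process of Theorem 3.2(a). Let $g^L$ be the sum of its levels $0,\dots,L$. Let $N$ be the largest number of observation locations in a ball of radius $\theta b^{-L}$. If $N\alpha_L\le\sigma^2$, then
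$$C^{-1}R_Z(a)\le R_{g^L}(a)\le CR_Z(a)\qquad\text{for all }a,$$
where $C$ does not depend on $n$, $L$, $\sigma$, $x$ or the locations.

In particular, the MR predictor has true mean squared error at most $C^2$ times the optimum. Its reported Kriging variance is within a factor $C$ of its true error. This way of passing from a covariance comparison to efficiency goes back to Cleveland (1971).

For quasi-uniform locations in a fixed rectangle, $N=O(1+nb^{-dL})$. With $\sigma$ fixed, $O(n^{d/(2\nu+d)})$ basis functions then suffice.

## 4 Discussion and conclusions

Below the critical value, geometric weights give the unnormalized lattice model the same order of variance as a Matérn field for every linear combination of field values. The critical value depends on the basis and not on the SAR parameters.

Several questions remain. For the standard planar basis we know only that $3/2<\nu^*\le5$. The overlaps $\theta_0$ and $\theta_1$ are not computed, so Theorem 3.2(a) does not settle level normalization at overlap 2.5. We do not know whether $\nu^*$ reaches $2K+1$ in odd dimensions. The negative statements concern $\mathbb R^d$ rather than one fixed rectangle. Finally, (3) is a bound up to constants and does not assert equivalence of Gaussian measures.

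## References

Aronszajn, N. (1950), "Theory of reproducing kernels." *Trans. Amer. Math. Soc.*, 68, 337–404.

Bahouri, H., J.-Y. Chemin, and R. Danchin (2011), *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

Bui, H.-Q. and R. S. Laugesen (2008), "Sobolev spaces and approximation by affine spanning systems." *Math. Ann.*, 341, 347–389.

Chernih, A. and S. Hubbert (2014), "Closed form representations and properties of the generalised Wendland functions." *J. Approx. Theory*, 177, 17–33.

Cleveland, W. S. (1971), "Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series." *Ann. Math. Statist.*, 42, 616–624.

Daubechies, I. (1990), "The wavelet transform, time-frequency localization and signal analysis." *IEEE Trans. Inform. Theory*, 36, 961–1005.

Frieden, B., R. Whitehead, M. K. Ballard, R. M. Kirby, and V. Shankar (2026), "The frame kernel method for multiscale operator learning." arXiv:2608.25084.

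Kyriazis, G. and P. Petrushev (2002), "New bases for Triebel–Lizorkin and Besov spaces." *Trans. Amer. Math. Soc.*, 354, 749–776.

Kyriazis, G. and P. Petrushev (2006), "On the construction of frames for Triebel–Lizorkin and Besov spaces." *Proc. Amer. Math. Soc.*, 134, 1759–1770.

Nychka, D., S. Bandyopadhyay, D. Hammerling, F. Lindgren, and S. Sain (2015), "A multiresolution Gaussian process model for the analysis of large spatial datasets." *J. Comput. Graph. Statist.*, 24, 579–599. Numbering follows the manuscript of August 2013.

Opfer, R. (2006), "Multiscale kernels." *Adv. Comput. Math.*, 25, 357–380.

Šneĭberg, I. Ja. (1974), "Spectral properties of linear operators in interpolation families of Banach spaces." *Mat. Issled.*, 9, 214–229.

Strichartz, R. S. (1967), "Multipliers on fractional Sobolev spaces." *J. Math. Mech.*, 16, 1031–1060.

Wendland, H. (2005), *Scattered Data Approximation*. Cambridge University Press.

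Xiang, X., W. Dai, M. G. Genton, and W. Wang (2026), "Rate-preserving shrinking-support Gaussian process prediction." arXiv:2609.31284.

## Appendix

### Reduction to a synthesis operator

We first deduce the results from six lemmas and then prove the lemmas. The letter $C$ denotes constants that may change from line to line. Complex coefficients are allowed, since real parts can be taken at the end.

Put $s=\nu+d/2$. The reproducing kernel Hilbert space (RKHS) of $Z$ is $H^s$. For two kernels, $Ak_2-k_1$ is positive semidefinite for some $A$ if and only if the RKHS of $k_1$ is contained in that of $k_2$ (Aronszajn 1950). So the upper bound in (3) says that the RKHS of $G$ is contained in $H^s$, and the lower bound says that it contains $H^s$.

These inclusions are unchanged by dilation, and we replace $x$ by $\theta x$. For a compactly supported $\chi$ define
$$S_\chi c=\sum_kc_k\,\chi(\cdot-k/\theta),\qquad T_\chi c=\sum_{l\ge0}(S_\chi c^l)(b^l\,\cdot).$$
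Let $X_s$ be the Hilbert space with norm
$$\|c\|_{X_s}^2=\sum_lb^{(2s-d)l}|c^l|^2=\sum_l\alpha_l^{-1}|c^l|^2,$$
where $|c^l|$ is the $\ell^2$ norm. By (2), replacing each $P_l$ by $I$ changes variances by bounded factors. Hence the RKHS of the rescaled process (1) is, as a set, $T_WX_s$.

We will use the following standard criterion. A bounded operator $T$ is onto if every $f$ admits $c$ with
$$\|c\|\le C\|f\|\quad\text{and}\quad\|f-Tc\|\le\tfrac12\|f\|.\tag{4}$$
To see this, apply (4) to the successive residuals and sum.

### Proof of Theorem 3.1

If $\nu<2K+1$ then $s<\tau$, and Lemma A.3 gives $T_WX_s\subset H^s$. If $\nu\ge2K+1$, then $W$ belongs to $T_WX_s$ but not to $H^s$. This proves (a).

By Lemma A.3, the values $s\in(0,\tau)$ for which $T_WX_s=H^s$ form an interval $(0,s^*)$, possibly empty. The main assertion follows with $\nu^*=\max(s^*-d/2,0)$. Part (b) follows from the last statement of Lemma A.3. Part (d) follows from Lemma A.6, because the interval is open.

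For (c), define
$$V(x)=W(x)-b^{-(2K+1)}W(bx).$$
Then $\int V=(1-b^{-(d+2K+1)})\int W>0$. By (W1), $V$ is smooth away from the origin and the spheres $|x|=1$ and $|x|=1/b$.

At the origin the terms in $|x|^{2K+1}$ cancel. The remaining odd powers have exponent at least $2K+3$, so they are locally in $H^t$ for $t<\tau+2$. Near a sphere of radius $R\in\{1,1/b\}$, $V$ is a smooth function plus a smooth multiple of $(R-|x|)_+^m$, where $m=\lfloor d/2\rfloor+2K+1$. Such a function is locally in $H^t$ for $t<m+1/2$. Since $d$ is even, $m=\tau$. Therefore $V\in H^{\tau+1/4}$.

Apply Lemma A.3 to $V$ at the exponent $\tau$. There is $\theta_0$ such that, for $\theta\ge\theta_0$, the equality $T_VX_s=H^s$ holds at $s=\tau$, and hence for all $0<s<\tau$. Now
$$V(b^lx-k/\theta)=W(b^lx-k/\theta)-b^{-(2K+1)}W(b^{l+1}x-bk/\theta),$$
and $bk\in\mathbb Z^d$ because $b$ is an integer. So $T_VX_s\subset T_WX_s$, which gives $s^*=\tau$.

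For (e), let $\theta\le1$. Every $\phi_{lk}$ has zero gradient at the origin. For $k=0$ this holds by symmetry, and for $k\neq0$ the origin lies outside the open support. If $1<\nu<2K+1$, the series $T_Wc$ converges in $H^s$, which embeds in $C^1$. Every element of $T_WX_s$ then has zero gradient at the origin, so $T_WX_s\ne H^s$. ∎

### Proof of Theorem 3.2

Put $\Phi(x)=(W(x-k/\theta))_k$ and
$$v_l^2=\Phi^TP_l\Phi/(p_+\theta^d),\qquad v_l>0.$$
After rescaling, $\omega_l$ is a constant multiple of $v_l(b^l\cdot)$, with a constant independent of $l$.

**(a)** The RKHS is the range on $X_s$ of
$$T'c=\sum_l(v_l^{-1}S_Wc^l)(b^l\cdot).$$
Fix $s<t'<t<\tau$. Lemmas A.1, A.2 and A.4 show that $T'$ is bounded into $H^s$.

Let $\hat w$ be supported in the unit ball and put $h=v_lw$. By Lemma A.4, $\|h\|_t\le C\|w\|_0$, uniformly in $l$ and $\theta\ge\sqrt d$. Let $h_\rho$ be the part of $h$ with frequencies $|\xi|\le\rho$. Then $\|h-h_\rho\|_{t'}\le\rho^{t'-t}\|h\|_t$.

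Since $\hat W$ has no zeros, Lemma A.2 applies to $h_\rho$ when $\theta>2\rho$. Multiplying by $v_l^{-1}$, we obtain $c$ with $|c|\le C_{\rho,\theta}\|w\|_0$ and
$$\|w-v_l^{-1}S_Wc\|_{t'}\le C\big(\rho^{t'-t}+\varepsilon_\rho(\theta)\big)\|w\|_0 .$$
Here $C$ is independent of $l$, $\rho$ and $\theta$. Choosing $\rho$ first and then $\theta$ makes the right side an arbitrarily small multiple of $\|w\|_0$. Apply this to each piece of $f$ in Lemma A.1(ii), taken with radius 1, and sum the errors by Lemma A.1(i). This gives (4) for $T'$.

**(b)** Since $\nu<\nu^*$, the RKHS is $\omega^{-1}H^s$. The function $\omega$ is bounded above and away from zero.

Dilating a multiplier of $H^s$ by $b^l$ increases its multiplier norm by at most $b^{sl}$. By Lemma A.4, the series $\omega^2=\sum\alpha_l\omega_l^2$ converges in multiplier norm when $2\nu>s$, that is, when $\nu>d/2$. By facts (M1) and (M2) below, $\omega$ and $\omega^{-1}$ are then multipliers. Hence $\omega^{-1}H^s=H^s$.

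For the converse, return to the original units. Let $\Sigma_l$ be the periodic spectral density of $c^l$, so that $\Sigma_l\ge p_-$. By Poisson summation, $\omega_l^2(b^{-l}\cdot)$ is $\mathbb Z^d$-periodic with Fourier coefficients
$$\int_{\mathbb R^d}\Sigma_l(\eta)\hat\phi(\eta)\hat\phi(\eta+m)\,d\eta\ \ge\ p_-\int_{\mathbb R^d}\hat\phi(\eta)\hat\phi(\eta+m)\,d\eta>0,\qquad m\in\mathbb Z^d .$$
As $b$ is an integer, $\omega^2$ is periodic. Its coefficient at $b^le_1$ is at least a fixed positive multiple of $\alpha_l$. For $\nu\le d/2$ we have $\sum_lb^{2sl}\alpha_l^2=\infty$, so $\omega^2$ is not locally in $H^s$. But $\omega^{-1}H^s=H^s$ would imply $\omega^2H^s=H^s$, which puts $\omega^2$ locally in $H^s$. ∎

### Proof of Corollary 3.1

Let $G$ be the full process and $\psi_{lk}$ its basis functions, so that $\psi_{lk}$ is $\phi_{lk}$ or $\phi_{lk}/\omega_l$. Since $\theta>\sqrt d/2$, there is $c_0>0$ such that
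$$\sum_k\psi_{lk}(y)^2\le C,\qquad \max_k\psi_{lk}(y)\ge c_0\qquad\text{for all }l,y.$$
Put $u(f)=f(x)-\sum_ia_if(x_i)$. For $l\ge L$, each $\psi_{lk}$ is nonzero at no more than $N$ of the locations. The Cauchy–Schwarz inequality gives $\sum_ku(\psi_{lk})^2\le C(1+N|a|^2)$. Summing over $l>L$ and using $N\alpha_L\le\sigma^2$,
$$0\le R_G(a)-R_{g^L}(a)\le C(\alpha_L+\sigma^2|a|^2).$$

Next choose $k$ with $\psi_{Lk}(x)\ge c_0$. Then $c_0^2\le2u(\psi_{Lk})^2+CN|a|^2$. Multiplying by $\alpha_L$ and using (2) gives $\alpha_L\le CR_{g^L}(a)$. Hence $R_{g^L}\le R_G\le CR_{g^L}$, and (3) compares $R_G$ with $R_Z$. ∎

### Six supporting lemmas

**Lemma A.1** Let $0<s<t$ and $\rho>0$.

(i) $\big\|\sum_lw_l(b^l\cdot)\big\|_s^2\le C\sum_lb^{(2s-d)l}\|w_l\|_t^2$, with $C$ locally bounded in $s$.

(ii) Every $f\in H^s$ equals $\sum_lw_l(b^l\cdot)$, where $\hat w_l$ is supported in $|\xi|\le\rho$ and $\sum_lb^{(2s-d)l}\|w_l\|_t^2\le C\|f\|_s^2$.

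*Proof* Splitting the sum where $b^l$ passes $\langle\xi\rangle$ gives
$$\sum_lb^{-2sl}\langle b^{-l}\xi\rangle^{-2t}\le C\langle\xi\rangle^{-2s}.$$
This is the upper estimate in Lemma 6.2 of NBHLS. By Cauchy–Schwarz,
$$\langle\xi\rangle^{2s}\Big|\sum_lb^{-dl}\hat w_l(b^{-l}\xi)\Big|^2\le C\sum_lb^{(2s-2d)l}\langle b^{-l}\xi\rangle^{2t}|\hat w_l(b^{-l}\xi)|^2 .$$
Integration gives (i). For (ii), cut $\hat f$ at the radii $\rho b^l$ and rescale the $l$th piece by $b^{-l}$. ∎

**Lemma A.2** Let $t>0$ and let $\chi\in H^t$ have compact support. Then $\|S_\chi c\|_t\le C_\theta|c|$. Suppose also that $\hat\chi$ has no zero in the ball $|\xi|\le\rho$ and that $\theta>2\rho$. Then each $w\in L^2$ with $\hat w$ supported in this ball admits $c$ with
$$|c|\le C_{\rho,\theta}\|w\|_0,\qquad\|w-S_\chi c\|_t\le\varepsilon_\rho(\theta)\|w\|_0,$$
where $\varepsilon_\rho(\theta)\to0$ as $\theta\to\infty$.

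*Proof* Put $h=\langle\cdot\rangle^{2t}|\hat\chi|^2\in L^1$. Take $\zeta\in C_c^\infty$ equal to one on the support of $\chi$, so that $\hat\chi=\hat\chi*\hat\zeta$. The inequality $\langle\xi\rangle\le\sqrt2\langle y\rangle\langle\xi-y\rangle$ and Cauchy–Schwarz give
$$h(\xi)\le C\int h(y)\langle\xi-y\rangle^{-d-1}dy .$$
It follows that $\sup_\eta\sum_kh(\eta+\theta k)<\infty$. By dominated convergence, also
$$\sup_{|\eta|\le\rho}\sum_{k\ne0}h(\eta+\theta k)\to0\qquad(\theta\to\infty).\tag{5}$$

The transform of $S_\chi c$ is $m\hat\chi$. Here $m(\xi)=\sum_kc_ke^{-2\pi ik\cdot\xi/\theta}$ is $\theta\mathbb Z^d$-periodic, with squared $L^2$ norm $\theta^d|c|^2$ on a cell. This proves the first claim. For the second, take $m=\hat w/\hat\chi$ on the ball and $m=0$ on the rest of the centered cell. The error consists of the translates with $k\ne0$, which are controlled by (5). ∎

**Lemma A.3** Let $t>0$ and let $\chi\in H^t$ have compact support. Then $T_\chi:X_s\to H^s$ is bounded for $0<s<t$. The values $s\in(0,t)$ for which it is onto form an open interval with left endpoint $0$, possibly empty. If $\int\chi\ne0$, each fixed $s\in(0,t)$ lies in this interval for all sufficiently large $\theta$.

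*Proof* Boundedness follows from Lemmas A.1(i) and A.2.

Suppose $T_\chi$ is onto at $s_1$, and let $0<s<s_1$. Write $f\in H^s$ as $\sum_jw_j(b^j\cdot)$ by Lemma A.1(ii). By the open mapping theorem, $w_j=T_\chi e_j$ with $\|e_j\|_{X_{s_1}}\le C\|w_j\|_t$. Dilation by $b^j$ moves level $i$ to level $i+j$, so we set $c^l=\sum_{j\le l}e_j^{l-j}$. Then
$$b^{(s-d/2)l}|c^l|\le C\sum_{j\le l}b^{-(s_1-s)(l-j)}\,b^{(s-d/2)j}\|w_j\|_t .$$
By Young's inequality the sum over $j$ converges in $X_s$. Continuity gives $T_\chi c=f$. So $T_\chi$ is onto at $s$.

Openness is a Hilbert space case of the stability theorem of Šneĭberg (1974), and has a short proof. Let $\Lambda$ be the Fourier multiplier $\langle\xi\rangle$, and let $(Dc)^l=b^lc^l$. Consider
$$A_z=\Lambda^zT_\chi D^{d/2-z}:\ell^2\to L^2,\qquad0<\operatorname{Re}z<t .$$
Imaginary powers of $\Lambda$ and $D$ are unitary, so $\|A_z\|$ is locally bounded. The matrix elements of $A_z$ between finite sequences and functions with compactly supported transform are holomorphic. Hence $A_z$ is holomorphic, and thus continuous, in operator norm. Surjective operators form an open set, and $A_s$ is onto exactly when $T_\chi X_s=H^s$.

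Finally, if $\int\chi\ne0$, choose $\rho$ so that $\hat\chi$ has no zero in $|\xi|\le\rho$. Split $f$ by Lemma A.1(ii), approximate each piece by Lemma A.2, and sum the errors by Lemma A.1(i). The total error is at most $C\varepsilon_\rho(\theta)\|f\|_s$, with $C$ independent of $\theta$. So (4) holds for large $\theta$. ∎

For the next lemma we need two published facts, valid for $t>d/2$.

* **(M1)** $H^t$ is an algebra. For any fixed nonzero $\zeta\in C_c^\infty$, the norm of $v$ as a multiplier of $H^t$ is equivalent to $\sup_y\|\zeta(\cdot-y)v\|_t$ (Strichartz 1967).
* **(M2)** If $\Gamma$ is smooth with $\Gamma(0)=0$ and $f$ is real, then $\|\Gamma(f)\|_t\le C(\Gamma,\|f\|_\infty)\|f\|_t$ (Bahouri et al. 2011, Theorem 2.87).

Apply (M2) locally and use (M1). It follows that a multiplier with values in a compact subinterval of $(0,\infty)$ has powers $\pm1/2$ that are multipliers. Their norms are bounded in terms of the original norm and the interval.

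**Lemma A.4** Let $d/2<t<\tau$ and $\theta>\sqrt d/2$. Then $v_l$ and $v_l^{-1}$ are multipliers of $H^t$, with norms bounded uniformly in $l$. For $\theta\ge\sqrt d$ the bound depends only on $d,K,t$ and $p_+/p_-$.

*Proof* The vector $\Psi=\zeta(\cdot-y)\Phi$ has at most $C\theta^d$ nonzero components, each bounded in $H^t$. The transform of $\Psi^TP_l\Psi$ is bounded in modulus by $p_+|\hat\Psi|*|\hat\Psi|$. The algebra inequality, applied to the function with transform $|\hat\Psi|$, gives
$$\|\Psi^TP_l\Psi\|_t\le Cp_+\sum_k\|\Psi_k\|_t^2\le Cp_+\theta^d .$$
So $v_l^2$ has bounded multiplier norm by (M1).

The covering condition bounds $v_l^2$ away from zero. For $\theta\ge\sqrt d$, the number of nodes $k/\theta$ within distance $3/4$ of any point is at least a fixed multiple of $\theta^d$. The lower bound is then a fixed multiple of $p_-/p_+$. Taking powers $\pm1/2$ completes the proof. ∎

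**Lemma A.5** For $d=K=2$, write $\hat W(\xi)/\hat W(0)=F(2\pi|\xi|)$. Then
$$F(z)\ge(1-z^2/112)^3\quad(z^2\le32),\qquad 0<F(z)\le0.0027\,(5\pi/z)^7\quad(z\ge10).$$

*Proof* We have $F(z)={}_1F_2(7/2;11/2,6;-z^2/4)$ (Chernih and Hubbert 2014). For $y=z^2/4\le8$ the series alternates with decreasing terms, so
$$F(z)\ge1-\frac{7y}{66}+\frac{3y^2}{572}-\frac{y^3}{6240}\ge(1-y/28)^3 .$$

Positivity is (W2). For the upper bound, use
$$\frac{(7/2)_n}{(11/2)_n}=\frac{63}4\int_0^1v^{n+5/2}(1-v)\,dv$$
and the series of the Bessel function $J_5$. This gives
$$F(z)=120960\,z^{-7}H(z),\qquad H(z)=\int_0^zx(1-x^2/z^2)J_5(x)\,dx .$$
Repeated integration by parts with $(x^{-n}J_n)'=-x^{-n}J_{n+1}$, together with $J_2-J_4=2J_3'$, gives
$$H=(5-105z^{-2})\int_0^zJ_2-3J_3+35J_2/z .$$
Similarly, from $\int_0^\infty J_2=1$ and $(xJ_1)'=xJ_0$,
$$\int_0^zJ_2=1-J_1-J_0/z-J_1/z^2+3\int_z^\infty J_1(x)x^{-3}dx .$$
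Put $u=z^{-2}$ and eliminate $J_2$ and $J_3$ by the three-term recurrence:
$$H=5-105u-(2-146u-105u^2)J_1-\frac{28-105u}{z}J_0+(15-315u)\int_z^\infty\frac{J_1(x)}{x^3}dx.\tag{6}$$

To bound the Bessel functions we use Sonin's method. The function $Y=\sqrt zJ_0$ solves $Y''+qY=0$, where $q=1+1/(4z^2)$ is decreasing. So $Y^2+Y'^2/q$ increases to its limit $2/\pi$. Since $\sqrt zJ_1=Y/(2z)-Y'$, for $z\ge10$ we get
$$\sqrt{z(J_0^2+J_1^2)}\le\Big(1+\frac1{2z}\Big)\sqrt{2q/\pi}\le0.84 .$$
For $u\le0.01$, the squares of the coefficients of $J_0$ and $J_1$ in (6) sum to
$$4+200u+15016u^2+41685u^3+11025u^4\le(2+75u)^2 .$$
The last term of (6) is at most $5.04z^{-5/2}$ in modulus. Hence, for $z\ge10$,
$$H\le5-105z^{-2}+1.68z^{-1/2}+68.04z^{-5/2}\le5+1.68z^{-1/2}-83z^{-2}\le5.22 .$$
The last step follows by maximizing, at $z^{3/2}=166/0.84$. Finally, $120960\cdot5.22/(5\pi)^7<0.0027$. ∎

**Lemma A.6** Let $d=K=b=2$. Then $T_WX_s=H^s$ for $s=5/2$ if $\theta\ge2.5$, and for $s=7/2$ if $\theta\ge5$.

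*Proof* We work in the original units, with $Tc=\sum c^l_k\phi_{lk}$. Here $\hat\phi(\eta)$ is proportional to $F(2\pi\theta|\eta|)$.

*Step 1: reduction to an aliasing bound.* Put $\delta=0.45/\theta\le0.18$. Let $\mathcal A_0=\{|\eta|<2\delta\}$, and let $\mathcal A_l=\mathcal A=\{\delta\le|\eta|<2\delta\}$ for $l\ge1$. The sets $2^l\mathcal A_l$ partition the plane.

Given $f\in H^s$, define $c^l$ through its $\mathbb Z^2$-periodic symbol $\sum_kc^l_ke^{-2\pi ik\cdot\eta}$. Let this symbol equal $4^l\hat f(2^l\eta)/\hat\phi(\eta)$ on $\mathcal A_l$, and zero on the rest of the centered unit cell. Then $\|c\|_{X_s}\le C\|f\|_s$ and $Tc=f+Ef$, with $E$ bounded on $H^s$. Level $l$ contributes to $\widehat{Ef}$ the value
$$\hat f(2^l\eta)\,\hat\phi(\eta+k)/\hat\phi(\eta)\quad\text{at }\xi=2^l(\eta+k),\qquad\eta\in\mathcal A_l,\ k\ne0 .$$

Since $|\eta+k|\ge0.64$, $E$ maps $H^s$ into the closed subspace $\mathcal Y$ of functions whose transform vanishes for $|\xi|<\delta$. Give $\mathcal Y$ the equivalent norm $\||\xi|^s\hat f\|_{L^2}$. If $E$ has norm less than one on $\mathcal Y$, then $\sum_n(-E)^n$ converges on $H^s$, and $T$ is onto.

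Put $R_j=0.64\cdot2^j$. Split $E=\sum_{j\ge0}E_j$ according to the shell $R_j\le|\eta+k|<2R_j$. For fixed $j$, the contributions of different pairs $(l,k)$ have disjoint frequency supports. So $E_j$ has norm at most $q_j$ on $\mathcal Y$, where
$$q_j^2=\sup_{\eta\in\mathcal A}\ \sum_{k:\,R_j\le|\eta+k|<2R_j}\left(\frac{|\eta+k|^s\hat\phi(\eta+k)}{|\eta|^s\hat\phi(\eta)}\right)^2 .$$
It remains to show that $\sum_jq_j<1$.

*Step 2: individual terms.* Take $s=5/2$. Put $\lambda=2.5/\theta\le1$ and $r=|\eta|/\lambda$, so that $0.18\le r<0.36$ and $|\eta|\le r$. We have $(2\pi\theta|\eta|)^2<32$ and $2\pi\theta|\eta+k|>10$. By Lemma A.5, the ratio in parentheses is at most
$$0.0027\,\lambda^{9/2}\,\frac{|\eta+k|^{-9/2}}{\psi(r)},\qquad\psi(r)=r^{5/2}(1-2.21r^2)^3 .$$
The function $\psi$ is log-concave, with $\psi(0.18)>0.01099$ and $\psi(0.36)>0.02825$. In particular, $0.0027/\psi(r)\le0.246$.

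*Step 3: lattice sums.* The terms $|\eta+k|^{-9}$ with $\max_i|k_i|\ge2$ sum to at most
$$4(1.64)^{-9}+12(1.876)^{-9}+\sum_{m\ge3}8m(m-0.36)^{-9}<0.1 .$$
The four diagonal neighbors contribute at most $4(\sqrt2-r)^{-9}$.

The pair $k=\pm e_i$ contributes $h(\eta_i^2)$, where
$$h(v)=(1+|\eta|^2+2\sqrt v)^{-9/2}+(1+|\eta|^2-2\sqrt v)^{-9/2}.$$
This is a power series in $v$ with positive coefficients, so it is convex. Therefore
$$h(\eta_1^2)+h(\eta_2^2)\le h(|\eta|^2)+h(0)\le(1-r)^{-9}+(1+r)^{-9}+2 .$$
Altogether,
$$\sum_{k\ne0}|\eta+k|^{-9}\le U(r):=(1-r)^{-9}+(1+r)^{-9}+4(\sqrt2-r)^{-9}+2.1 .$$

*Step 4: the shells.* The function $U$ is log-convex, so $\sqrt U/\psi$ is largest at an endpoint of $[0.18,0.36]$. Since $U(0.18)<8.9$ and $U(0.36)<60.2$, we get
$$q_0\le0.75\,\lambda^{9/2}.$$

The shell $j=1$ contains at most two axis neighbors, because these must satisfy $k\cdot\eta>0$. At least two diagonal neighbors satisfy $k\cdot\eta\ge0$, and hence $|\eta+k|\ge\sqrt2$. Thus
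$$q_1\le0.246\,\lambda^{9/2}\big(4(1.28)^{-9}+2\cdot2^{-9/2}+0.1\big)^{1/2}\le0.195\,\lambda^{9/2}.$$

For $j\ge2$ the shell contains at most $(4R_j+1)^2\le(4.4R_j)^2$ points, so
$$q_j\le0.246\cdot4.4\,R_j^{-7/2}\lambda^{9/2}\le0.041\cdot2^{-7(j-2)/2}\lambda^{9/2}.$$
Summing gives $\sum_jq_j\le0.75+0.195+0.045=0.99$. This proves the case $s=5/2$.

For $s=7/2$, each ratio acquires the extra factor $|\eta+k|/|\eta|\le2R_j/\delta\le7.12\cdot2^j/\lambda$. If $\theta\ge5$ then $\lambda\le1/2$, and the same bounds give
$$\sum_jq_j\le7.12\cdot2^{-7/2}\,(0.75+0.39+0.2)<0.85 .\qquad∎$$
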